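# The Noise Floor of Normalized Minibatch Gradients in Byzantine-Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging normalized client gradients (Fed-NGA) is a cheap defense against Byzantine clients. It is known to reach gradient norm $\mathcal O(\theta+\sigma)$, where $\theta$ bounds data heterogeneity and $\sigma$ bounds the length of the minibatch noise. We ask how much of $\sigma$ really becomes error, and answer up to absolute constants. Let a minibatch consist of $b$ independent samples, each with variance at most $s^2$ in every direction, and let $r=b\sigma^2/s^2$ be the effective rank of the noise. For smooth non-convex losses and Byzantine weight $\bar C_\alpha\le1/3$, the worst-case radius of Fed-NGA is
$$\Theta\big(\theta+\bar C_\alpha\sigma+\sigma_\star\big),\qquad \sigma_\star=s\sqrt{r^{1/(2b+1)}-1}.$$
The normalization bias $\sigma_\star$ grows like $r^{1/6}$ for one sample and $r^{1/10}$ for two. It is of order $s\sqrt{\ln r/b}$ once $b\ge\ln r$. No symmetry, density or higher moment is assumed. Consequently, normalized SGD works with batches smaller by a factor of order $r/\ln r$ than standard analyses prescribe, and this is sharp. The same $\sigma_\star$ is the worst-case bias of the geometric median of means, for which we obtain an improved deviation bound under finite covariance alone.

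## 1 Introduction

In federated learning (FL), a server trains a model from gradients computed by clients. These gradients are noisy because of sampling, and they disagree because the clients hold different data. Byzantine clients may replace them with arbitrary vectors.

Zuo et al. (2025) proposed Fed-NGA, which scales every upload to unit length before averaging. This caps each client's influence and takes linear time. Their Theorem 3.7 gives convergence to a neighborhood of radius $\mathcal O(\theta+\sigma)$. The term $\sigma$ remains even when every client is honest. The same term appears in analyses of normalized SGD, where it is removed by taking large batches (Hazan et al., 2015; Hübler et al., 2025).

In a large model, the noise can be long while being small in each direction. Normalization weights a minibatch by the inverse of its length, so such noise might merely slow training down. On the other hand, a rare and unusually short minibatch receives a very large weight. This suggests our question:

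> *How much of the sampling noise does normalization turn into bias, and how does the answer depend on the batch size?*

The batch size turns out to control the *exponent* with which the effective rank enters:
$$
\sigma_\star\asymp
\begin{cases}
s\,r^{1/(4b+2)},& b\le\ln r,\\[2pt]
s\sqrt{\ln r/b},& b\ge\ln r,
\end{cases}
\qquad\text{whereas}\qquad \sigma=s\sqrt{r/b}.
$$
This cannot be deduced from the covariance of the minibatch gradient. By the case $b=1$, that information allows a bias of order $(s/\sqrt b)\,r^{1/6}$. The further gain comes from independence within the minibatch. Table 1 compares the guarantees, and Appendix A discusses earlier work.

**Table 1.** Radius of the neighborhood reached by normalized or clipped gradient steps.

| Reference | Method | Noise | Radius |
|---|---|---|---|
| Jakovetić et al. (2023) | nonlinear SGD, strongly convex loss | symmetric | $0$ |
| Koloskova et al. (2023) | SGD clipped at $\tau$ | variance $\sigma^2$ | $\Theta(\min\{\sigma,\sigma^2/\tau\})$ |
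| Hübler et al. (2025) | normalized SGD | moment bound $\sigma$ | $\mathcal O(\sigma)$ |
| Zuo et al. (2025) | Fed-NGA | mean length $\sigma$ | $\mathcal O(\theta+\sigma)$ |
| **This work** | Fed-NGA | mean length $\sigma$, directional variance $s^2$ per sample | $\Theta(\theta+\bar C_\alpha\sigma+\sigma_\star)$ |

**Contributions:**

- **Structurally**, the expected normalized or clipped minibatch gradient is a positive multiple of a vector within $\mathcal O(\sigma_\star)$ of the true gradient (Theorem 3.5).
- **For optimization**, we give matching upper and lower bounds on the radius of Fed-NGA for every batch size (Theorems 3.7 and 3.9).
- **Statistically**, we determine the worst-case bias of the geometric median of means and bound its deviations (Theorem 3.11).

## 2 Problem Statement

### 2.1 Problem Setup

**FL optimization problem:** There are $M$ clients with weights $\alpha_m>0$ summing to one. Client $m$ has a data distribution, for example the uniform distribution on its dataset, and a loss $F_m(w)=\mathbb E f(w,\xi)$ on $\mathbb R^p$. We seek a point where $F=\sum_m\alpha_mF_m$ has a small gradient.

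**Byzantine attack:** An unknown set $\mathcal B$ of clients has total weight $\bar C_\alpha<1/2$. These clients may collude and may see all honest uploads before choosing their own. We write $C_\alpha=1-\bar C_\alpha$.

### 2.2 Algorithm Description

For $\tau\ge0$, let $N_\tau(g)=g/\max\{\tau,\|g\|\}$, with $N_0(0)=0$. Thus $N=N_0$ is normalization, and $N_\tau$ with $\tau>0$ is clipping up to a constant factor.

**Local updating:** In round $t$, an honest client draws $b$ fresh independent samples and uploads their average gradient
$$g_m^t=\nabla F_m(w^t)+Z,\qquad Z=\frac1b\sum_{i=1}^bX_i .$$
The errors $X_i$ are i.i.d. given the past. Their law may depend on $m$ and $w^t$.

**Aggregation and broadcasting:** With deterministic learning rates $\eta^t>0$, the server sets
$$w^{t+1}=w^t-\eta^tg^t,\qquad g^t=\sum_m\alpha_mN(g_m^t).$$
We call the rates *diminishing* if $\sum_t\eta^t=\infty$ and $\sum_t(\eta^t)^2<\infty$. The *radius* of Fed-NGA is the worst-case value of $\liminf_t\|\nabla F(w^t)\|$ under such rates.

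## 3 Theoretical Results

### 3.1 Assumptions

Assumptions 3.2–3.4 apply to every honest client at every $w$.

**Assumption 3.1 (Smoothness).** $F^*=\inf F$ is finite, and $F(w')\le F(w)+\langle\nabla F(w),w'-w\rangle+\frac L2\|w'-w\|^2$ for all $w,w'$.

**Assumption 3.2 (Unbiased gradients with bounded inner error).** $\mathbb EX_1=0$ and $\mathbb E\|Z\|\le\sigma$.

**Assumption 3.3 (Directional variance).** $\mathbb E\langle X_1,u\rangle^2\le s^2$ for every unit vector $u$, where $s>0$.

**Assumption 3.4 (Bounded heterogeneity).** $\|\nabla F_m(w)-\nabla F(w)\|\le\theta$.

Assumption 3.3 adds one parameter to the Type I setting of Zuo et al. Define
$$r=\frac{b\sigma^2}{s^2},\qquad \sigma_\star=s\sqrt{r^{1/(2b+1)}-1}.$$
If $X_1$ has covariance $\Sigma$, we may take $s^2=\|\Sigma\|$ and $\sigma^2=\operatorname{tr}\Sigma/b$. Then $r=\operatorname{tr}\Sigma/\|\Sigma\|$ is the usual effective rank. We assume $r\ge3$, enlarging $\sigma$ if necessary. Since $r^{1/(2b+1)}-1\le(r-1)/(2b+1)$, we always have $\sigma_\star\le\sigma$.

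### 3.2 Convergence Analysis

#### 3.2.1 One normalized minibatch

**Theorem 3.5.** Under Assumptions 3.2 and 3.3, for every $x\in\mathbb R^p$ and $\tau\ge0$ there is a number $\omega\ge1/(\|x\|+31\sigma+\tau)$ such that
$$\big\|\mathbb EN_\tau(x+Z)-\omega x\big\|\le104\,\sigma_\star\,\omega .$$

*Proof.* See Appendix B.

**Remark 3.6.** The two noise parameters have different effects. The length $\sigma$ can shrink the effective learning rate through $\omega$. The displacement of the gradient is only $\mathcal O(\sigma_\star)$, uniformly in the clipping threshold.

#### 3.2.2 Upper bound on the radius

**Theorem 3.7.** Under Assumptions 3.1–3.4, put
$$R=\frac{\theta+31\bar C_\alpha\sigma+104\sigma_\star}{1-2\bar C_\alpha},\qquad
\mathcal E_T=\frac{F(w^0)-F^*+\frac L2\sum_{t<T}(\eta^t)^2}{(1-2\bar C_\alpha)\sum_{t<T}\eta^t}.$$
The following hold against every attack.

1. For all learning rates,
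$$\mathbb E\min_{t<T}\|\nabla F(w^t)\|\le R+\mathcal E_T+\sqrt{(\theta+31\sigma)\mathcal E_T}.$$
2. For diminishing rates, $\liminf_t\|\nabla F(w^t)\|\le R$ almost surely.
3. If also $\|\nabla F\|^2\ge2\mu(F-F^*)$ for some $\mu>0$, then diminishing rates give $\limsup_t\,(F(w^t)-F^*)\le R^2/(2\mu)$ almost surely.

*Proof.* See Appendix C.

**Remark 3.8.**

- The full noise length enters $R$ only after multiplication by the Byzantine weight.
- Consider a single honest client, which is normalized SGD, and an accuracy $\varepsilon\le s$. A batch size of order $\|\Sigma\|\ln r/\varepsilon^2$ gives $R\le\varepsilon/2$. The standard requirement $\sigma\lesssim\varepsilon$ calls for order $\operatorname{tr}\Sigma/\varepsilon^2$.
- The smaller batch needs no more samples in total. With $\Delta=F(w^0)-F^*$ and $\eta^t=\sqrt{2\Delta/(LT)}$, part 1 reaches accuracy $\varepsilon$ in $\mathcal O(1+L\Delta\operatorname{tr}\Sigma/(b\varepsilon^4))$ rounds, as for ordinary SGD.

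#### 3.2.3 Lower bound on the radius

**Theorem 3.9.** Fix $b\ge1$, $\theta\ge0$, $\bar C_\alpha\in[0,1/2)$, and $s,\sigma$ with $r\ge3$. There is an instance with $\nabla F(w)=w$ and Byzantine weight at most $\bar C_\alpha$ that satisfies Assumptions 3.1–3.4 and has the following property. For every initial point and all diminishing rates,
$$\liminf_t\|\nabla F(w^t)\|\ge\tfrac18\max\{\theta,\ \bar C_\alpha\sigma,\ \sigma_\star\}\quad\text{almost surely}.$$

*Proof.* See Appendix D.

**Remark 3.10.**

- For $\bar C_\alpha\le1/3$, Theorems 3.7 and 3.9 match up to an absolute constant.
- The instance for $\sigma_\star$ has one honest client, finitely supported data and dimension $\mathcal O(r)$. Since $\sigma_\star^2\ge s^2\ln r/(2b+1)$, the batch size in Remark 3.8 is necessary for radius $\varepsilon$, including its logarithm.

#### 3.2.4 Fixed local datasets

Suppose that $M$ equally weighted clients each hold $b$ samples from a common law and use all of them in every round. For the loss $\frac12\|w-\xi\|^2$, Fed-NGA is the subgradient method for the geometric median of the $M$ local means. We translate the true mean to zero, so that these means are independent copies $Z_1,\dots,Z_M$ of $Z$.

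**Theorem 3.11.** Let Assumptions 3.2 and 3.3 hold.

1. Every minimizer of $w\mapsto\mathbb E\|w-Z\|$ has norm at most $104\sigma_\star$. For all $b,s,r$, some law with $\|\Sigma\|\le s^2$ and $\operatorname{tr}\Sigma\le rs^2$ has a unique minimizer, of norm at least $\sigma_\star/8$.
2. Let an adversary replace at most $B$ of the $Z_m$, and let $\hat w$ be any geometric median of the resulting points. Let $\delta\in(0,1)$ and suppose that
$$\zeta:=\frac1{\sqrt M}+\frac{B+\ln(2/\delta)}M\le\frac1{400}.$$
Then $\|\hat w\|\le\max\{2880\,\sigma_\star,\ 400\,\zeta\sigma\}$ with probability at least $1-\delta$.

*Proof.* See Appendix E.

**Remark 3.12.** Let $n=bM$ and $B=0$. Suppose that $b\ge\ln r$ and that $M$ lies between a large absolute constant and $r/\ln r$. Then
$$\|\hat w\|=\mathcal O\big(\sqrt{\operatorname{tr}\Sigma/n}\big)\quad\text{with probability at least }1-2\exp(-\sqrt M).$$
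The finite-covariance bound of Minsker (2015) is $\mathcal O(\sqrt{\operatorname{tr}\Sigma\,\ln(1/\delta)/n})$. At the same confidence, it is larger by a factor of order $M^{1/4}$, which can reach $(r/\ln r)^{1/4}$.

## 4 Conclusion

The radius of Fed-NGA consists of heterogeneity, a Byzantine term $\bar C_\alpha\sigma$, and a normalization bias $\sigma_\star$. Each is unavoidable for this algorithm. A batch of about $\ln r$ samples already removes all polynomial dependence of the bias on the effective rank.

The work is theoretical, and its constants are large and not optimized. For general non-convex losses, our guarantee concerns the best iterate. We do not claim the same radius for the weighted average of gradient norms bounded by Zuo et al.

## References

- S. Boucheron, G. Lugosi, P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
- A. Bolatov, S. Horváth, M. Takáč, E. Gorbunov (2026). Byzantine-robust optimization under $(L_0,L_1)$-smoothness. arXiv:2603.12512.
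- X. Chen, Z. S. Wu, M. Hong (2020). Understanding gradient clipping in private SGD: a geometric perspective. *NeurIPS*.
- A. Cutkosky, H. Mehta (2020). Momentum improves normalized SGD. *ICML*.
- E. Hazan, K. Levy, S. Shalev-Shwartz (2015). Beyond convexity: stochastic quasi-convex optimization. *NeurIPS*.
- J. Hoffmann-Jørgensen (1974). Sums of independent Banach space valued random variables. *Studia Math.*
- F. Hübler, I. Fatkhullin, N. He (2025). From gradient clipping to normalization for heavy tailed SGD. *AISTATS*.
- D. Jakovetić et al. (2023). Nonlinear gradient mappings and stochastic optimization: a general framework with applications to heavy-tail noise. *SIAM J. Optim.*
- A. Koloskova, H. Hendrikx, S. Stich (2023). Revisiting gradient clipping: stochastic bias and tight convergence guarantees. *ICML*.
- G. Lugosi, S. Mendelson (2019). Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*
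- S. Minsker (2015). Geometric median and robust estimation in Banach spaces. *Bernoulli*.
- S. Minsker, N. Strawn (2024). The geometric median and applications to robust mean estimation. *SIAM J. Math. Data Sci.*
- H. Robbins, D. Siegmund (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*.
- S. Zuo, X. Yan, R. Fan, L. Shen, P. Zhao, J. Xu, H. Hu (2025). Efficient federated learning against Byzantine attacks and data heterogeneity via aggregating normalized gradients. *NeurIPS*; arXiv:2408.09539.

## Appendix A. Related Works in Detail

**Normalization and clipping.** Hazan et al. (2015) showed that normalized SGD can fail with small batches. Koloskova et al. (2023) determined the bias of clipping when only the total variance is bounded. Our results are consistent with these lower bounds, because $\sigma_\star\asymp\sigma$ for bounded $r$. Symmetry of the noise removes the error floor (Chen et al., 2020; Jakovetić et al., 2023). Momentum also removes the part due to noise (Cutkosky and Mehta, 2020; Bolatov et al., 2026), but it changes the algorithm and keeps state between rounds. We study the stateless step with asymmetric noise.

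**Geometric median of means.** Minsker (2015) analyzed this estimator under finite covariance. The closest earlier work to Theorem 3.11 is Minsker and Strawn (2024). They bound the distance between mean and median for absolutely continuous laws, and deduce improved deviation bounds for classes of heavy-tailed laws with further regularity. We remove the regularity conditions and find the worst-case bias without them. Other estimators are sub-Gaussian at all confidence levels (Lugosi and Mendelson, 2019). Our result concerns the estimator that Fed-NGA computes.

**Techniques.** The main step, Lemma B.1, compares a negative moment of a sum before and after one summand is deleted. Its separation of the largest summand is in the spirit of Hoffmann-Jørgensen (1974). The empirical-process step in Appendix E is standard in median-of-means arguments.

## Appendix B. Proof of Theorem 3.5

For $a>0$, define
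$$\phi_a(z)=\frac1{\max\{a,\|z\|\}}=\int_a^\infty\mathbf 1\{\|z\|\le\rho\}\,\frac{d\rho}{\rho^2}.$$

**Lemma B.1 (Deleting a summand).** Let $Y_1,\dots,Y_n$ be i.i.d. with $\mathbb E\langle Y_1,u\rangle^2\le v$ for all unit $u$. Let $S_j=Y_1+\dots+Y_j$. If $q\in(0,1]$ and $nv\le qa^2$, then for every $y$,
$$q\,\mathbb E\phi_a(y+S_{n-1})\le17\,\mathbb E\phi_a(y+S_n)+2q^n/a .$$

*Proof.* Write
$$P(\rho)=\Pr(\|y+S_n\|\le\rho),\qquad I=\mathbb E\phi_a(y+S_n),\qquad D_j=\max_{i\le j}\|Y_i\|,$$
with $D_0=0$. Note that $P(\rho)\le\rho I$ for $\rho\ge a$.

For $1\le j\le n$ and $\rho,d>0$, we claim that
$$q^j\Pr\big(\|y+S_{n-j}\|\le\rho,\ D_{n-j}\le d\big)\le P(\rho+jd)+q^n.\tag{1}$$
If $\Pr(\|Y_1\|\le d)\ge q$, also require the last $j$ summands to have norm at most $d$. By independence, the left side is then at most $P(\rho+jd)$. Otherwise, $\Pr(D_{n-j}\le d)\le q^{n-j}$. This proves (1).

Let $U=\|y+S_{n-1}\|$ and $D=D_{n-1}$. Split $\int_a^\infty\Pr(U\le\rho)\rho^{-2}d\rho$ according to whether $D\le2\rho$.

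*All summands are short.* By (1) with $j=1$,
$$q\int_a^\infty\Pr(U\le\rho,\ D\le2\rho)\frac{d\rho}{\rho^2}\le\int_a^\infty\big(P(3\rho)+q^n\big)\frac{d\rho}{\rho^2}\le3I+\frac{q^n}a.\tag{2}$$

*A long summand is cancelled.* The rest of the integral is at most $\Pr(E)/a$, where $E=\{D>2\max\{a,U\}\}$. This event is empty if $n=1$, so let $n\ge2$.

Split $E$ by the scale $D\in(d,2d]$, where $d\in\{2a,4a,8a,\dots\}$, and by an index attaining $D$. By symmetry, it suffices to treat the index $n-1$. Put $z=-(y+S_{n-2})$. On this piece of $E$, we have $\|Y_{n-1}-z\|<\|Y_{n-1}\|/2$. Therefore
$$0<\|z\|\le3d,\qquad D_{n-2}\le2d,\qquad \langle Y_{n-1},N(z)\rangle^2\ge\tfrac34d^2.$$
Given $Y_1,\dots,Y_{n-2}$, the last condition has probability at most $2v/d^2$ by Markov's inequality. Applying (1) with $j=2$ to the first two conditions gives
$$\Pr(E)\le\frac{2nv}{q^2}\sum_d\frac{P(7d)+q^n}{d^2}\le\frac{2nv}{q^2}\Big(\frac{7I}a+\frac{q^n}{3a^2}\Big).$$
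Since $nv\le qa^2$, it follows that $q\Pr(E)/a\le14I+q^n/a$. Adding (2) proves the lemma. ∎

The next lemma says that the noise stays small in every direction after reweighting by inverse length.

**Lemma B.2 (Reweighted second moment).** Let $\kappa=30\sigma_\star$. For all $a\ge\kappa$, all $y$ and all unit $u$,
$$\mathbb E\big[\langle Z,u\rangle^2\phi_a(y+Z)\big]\le\kappa^2\,\mathbb E\phi_a(Z).$$

*Proof. Step 1: choosing blocks.* We choose positive integers $n,\ell$ with $n\ell\le b$, and $q\in(0,1]$, such that $A=s/\sqrt{\ell q}$ satisfies
$$A^2\le17\sigma_\star^2,\qquad q^n\le A/\sigma.\tag{3}$$
Put $\lambda=\ln r/(2b+1)$, so that $\sigma_\star^2=s^2(e^\lambda-1)$.

- If $\ln r>2b$, take $n=b$, $\ell=1$ and $q=e^{-\lambda}$. Since $\lambda>2/3$, we have $A^2=s^2e^\lambda\le3\sigma_\star^2$. Also $q^n=e^{\lambda/2}r^{-1/2}=A/(\sigma\sqrt b)$.
- If $\ln r\le2b$, take $n=\lceil\frac12\ln r\rceil$, $\ell=\lfloor b/n\rfloor$ and $q=1/e$. Then $n\le\min\{b,\ln r\}$ and $\ell\ge b/(2n)$. Hence $A^2\le2es^2\ln r/b\le6es^2\lambda\le17\sigma_\star^2$. Also $q^n\le r^{-1/2}=s/(\sigma\sqrt b)\le A/\sigma$.

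*Step 2: deleting one block.* Let
$$\omega_0=\mathbb E\phi_a(Z),\qquad \Omega=\sup_y\mathbb E\phi_a(y+Z)\le1/a.$$
Jensen's inequality gives $\Omega\ge\omega_0\ge1/(a+\sigma)$. By (3) and $a\ge A$,
$$q^n/a\le\min\{1/a,1/\sigma\}\le2\Omega .$$

Form $n$ disjoint blocks of $\ell$ samples, and let $Y_j$ be the sum of $X_i/b$ over block $j$. Lemma B.1 applies with $v=\ell s^2/b^2$, because $nv\le s^2/b\le qA^2\le qa^2$. Apply it conditionally on the samples outside the blocks, absorbing them into $y$. This gives, for every $y$,
$$\mathbb E\phi_a(y+Z-Y_n)\le21\,\Omega/q.\tag{4}$$

The vector $Z$ is the average of the means of all $\ell$-element subsets of the minibatch. The weight $\phi_a(y+Z)$ is symmetric in the samples. So convexity of the square gives
$$\mathbb E\big[\langle Z,u\rangle^2\phi_a(y+Z)\big]\le\frac{b^2}{\ell^2}\,\mathbb E\big[\langle Y_n,u\rangle^2\phi_a(y+Z)\big].$$
Now condition on $Y_n$, which is independent of $Z-Y_n$, and use (4) at the point $y+Y_n$. We obtain
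$$\mathbb E\big[\langle Z,u\rangle^2\phi_a(y+Z)\big]\le21A^2\Omega\le0.4\,\kappa^2\Omega.\tag{5}$$

*Step 3: comparing $\Omega$ with $\omega_0$.* Let $y\ne0$ and $u=N(y)$. The vectors $Z$ and $y+Z$ have the same component orthogonal to $u$. If $|\langle Z,u\rangle|\le a$, then $\|Z\|^2\le a^2+\|y+Z\|^2$, and hence $\phi_a(y+Z)\le\sqrt2\,\phi_a(Z)$. On the complementary event, use (5) and $\langle Z,u\rangle^2/a^2\ge1$. This yields
$$\Omega\le\sqrt2\,\omega_0+0.4\,\Omega .$$
Thus $\Omega\le2.5\,\omega_0$, and (5) completes the proof. ∎

**Proof of the theorem.** Take
$$a=\max\{\kappa,\ \tau,\ \|x\|/2\},\qquad W=\phi_a(x+Z),\qquad \omega=\mathbb EW.$$
We have $1/W\le\|x\|+\kappa+\tau+\|Z\|$ and $\kappa\le30\sigma$. Jensen's inequality gives the stated lower bound on $\omega$.

Since $\|x\|\le2a$, we have $\phi_a(Z)\le3W$. Lemma B.2 and Cauchy–Schwarz give
$$\mathbb E\big[|\langle Z,u\rangle|\,W\big]\le\sqrt3\,\kappa\omega\quad\text{for all unit }u.\tag{6}$$
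In particular, $\|\mathbb E[W(x+Z)]-\omega x\|\le\sqrt3\,\kappa\omega$.

The vectors $N_\tau(x+Z)$ and $W(x+Z)$ agree outside $E=\{\|x+Z\|<a\}$. On $E$, they differ by at most one in norm, and $W=1/a$. There are three cases.

- If $a=\tau$, the vectors agree on $E$ too.
- If $a=\kappa$, then $\Pr(E)\le a\omega=\kappa\omega$.
- If $a=\|x\|/2$, then $|\langle Z,N(x)\rangle|\,W\ge1$ on $E$. So (6) gives $\Pr(E)\le\sqrt3\,\kappa\omega$.

The total error is at most $2\sqrt3\,\kappa\omega\le104\sigma_\star\omega$. ∎

## Appendix C. Proof of Theorem 3.7

Let $\mathbb E_t$ denote expectation given the history before round $t$. We use the following theorem of Robbins and Siegmund (1971). Suppose that nonnegative adapted sequences satisfy $\mathbb E_tA_{t+1}\le(1+a_t)A_t+b_t-c_t$ and $\sum_t(a_t+b_t)<\infty$. Then, almost surely, $A_t$ converges and $\sum_tc_t<\infty$.

Put
$$G_t=\|\nabla F(w^t)\|,\quad \gamma=1-2\bar C_\alpha,\quad h=\theta+104\sigma_\star,\quad H=\theta+31\sigma .$$
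The function $\chi(z)=z^2/(z+H)$ is increasing and convex on $[0,\infty)$.

Suppose that $G_t>R$, which implies $G_t>h$. For an honest client, apply Theorem 3.5 with $x=\nabla F_m(w^t)$ and $\tau=0$. Together with Assumption 3.4, this gives
$$\big\langle N(\nabla F(w^t)),\,\mathbb E_tN(g_m^t)\big\rangle\ge\omega(G_t-h)\ge\frac{G_t-h}{G_t+H}.$$
For a Byzantine client, this inner product is at least $-1$. Since $C_\alpha h+\bar C_\alpha H\le\gamma R$,
$$\langle\nabla F(w^t),\mathbb E_tg^t\rangle\ge\gamma\,\frac{G_t(G_t-R)}{G_t+H}\ge\gamma\,\chi(G_t-R).\tag{7}$$
In every round, smoothness and $\|g^t\|\le1$ give
$$F(w^{t+1})-F(w^t)\le D_t:=-\eta^t\langle\nabla F(w^t),g^t\rangle+\tfrac L2(\eta^t)^2.\tag{8}$$

**Part 1.** Let $\nu$ be the smaller of $T$ and the first time at which $G_t\le R$. Sum (8) over $t<\nu$ and use (7):
$$\gamma\,\mathbb E\sum_{t<\nu}\eta^t\chi(G_t-R)\le F(w^0)-F^*+\tfrac L2\sum_{t<T}(\eta^t)^2 .$$
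Let $U=(\min_{t<T}G_t-R)_+$. If $U>0$, then $\nu=T$. Hence $\mathbb E\chi(U)\le\mathcal E_T$. Jensen's inequality gives $(\mathbb EU)^2\le\mathcal E_T(\mathbb EU+H)$, and so
$$\mathbb EU\le\mathcal E_T+\sqrt{H\mathcal E_T}.\tag{9}$$

**Part 2.** Apply (9) from any time $t_0$, conditionally on the past, and let $T\to\infty$. The right side tends to zero. Thus $\inf_{t\ge t_0}G_t\le R$ almost surely for every $t_0$.

**Part 3.** Let $V_t=(F(w^t)-F^*-R^2/(2\mu))_+$. By (8), $V_{t+1}^2\le(V_t+D_t)^2$. Smoothness gives $G_t^2\le2L(V_t+R^2/(2\mu))$. If $V_t>0$, then $G_t^2\ge R^2+2\mu V_t$, so (7) applies. Therefore, for a constant $K$ independent of $t$,
$$\mathbb E_tV_{t+1}^2\le V_t^2+K(\eta^t)^2(1+V_t^2)-2\gamma\eta^t\,V_t\,\chi\Big(\sqrt{R^2+2\mu V_t}-R\Big).$$
By the Robbins–Siegmund theorem, $V_t$ converges and the subtracted terms are summable. Since $\sum_t\eta^t=\infty$, the limit is zero. ∎

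## Appendix D. Proof of Theorem 3.9

We give one instance for each of the three terms. All use sample losses $\frac12\|w+X\|^2$, with the data centered so that $\nabla F(w)=w$.

In each instance, $\mathbb E_tg^t$ is a subgradient of a coercive convex function $\Phi$. The quantity $A_t=\operatorname{dist}(w^t,\arg\min\Phi)^2$ then satisfies
$$\mathbb E_tA_{t+1}\le A_t-2\eta^t(\Phi(w^t)-\min\Phi)+(\eta^t)^2 .$$
By the Robbins–Siegmund theorem, $A_t$ converges and $\liminf_t\Phi(w^t)=\min\Phi$. Coercivity forces $A_t\to0$. It therefore suffices to bound the norms of the minimizers of $\Phi$ from below.

Let $e_0,\dots,e_k$ be orthonormal, and let $\xi$ be uniform on $\{\pm e_1,\dots,\pm e_k\}$.

**The normalization bias.** Take one honest client and set
$$k=\lceil2r\rceil,\quad \ell=\min\{b,\ln r\},\quad q=(\ell/r)^{1/(2b+1)},\quad h=\frac s4\sqrt{\frac{1-q}q},\quad \rho=s\sqrt{\frac r{2(1-q)}}.$$
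Let $\beta$ be independent of $\xi$, equal to zero with probability $q$ and to one otherwise. Define
$$X=-he_0+\beta\Big(\frac h{1-q}e_0+\rho\,\xi\Big).$$
This vector has mean zero and diagonal covariance. Its variance is $s^2/16$ along $e_0$ and $rs^2/(2k)$ along each other axis. Hence $\|\Sigma\|\le s^2$ and $\operatorname{tr}\Sigma\le rs^2$, so the assumptions hold. Here $\Phi(w)=\mathbb E\|w+Z\|$.

Let $J$ count the samples with $\beta=1$. Then
$$\mathbb EJ=b(1-q)\le\min\{b,\ b\ln(1/q)\}\le\ell .$$
The vector $he_0+Z$ vanishes exactly when $J=0$, which has probability $q^b$. By symmetry, $\mathbb EN(he_0+Z)$ is a nonnegative multiple of $e_0$.

If the $J$ samples use distinct axes, the $e_0$-coordinate of $N(he_0+Z)$ is at most
$$\frac{\sqrt J\,h}{(1-q)\rho}=\frac{\sqrt2}4\sqrt{\frac J{qr}}.$$
The expectation of the right side is at most $\frac{\sqrt2}4\sqrt{\ell/(qr)}=\frac{\sqrt2}4q^b$. The probability that two of these samples share an axis is at most
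$$\frac{\ell^2}{2k}\le\frac12\sqrt{\frac\ell r}\le\frac12q^b,$$
where we used $(\ln r)^3\le2r$. Thus $\|\mathbb EN(he_0+Z)\|<q^b$. For every $z\ne0$, convexity gives
$$\Phi(he_0+z)-\Phi(he_0)\ge q^b\|z\|+\langle\mathbb EN(he_0+Z),z\rangle>0 .$$
So $he_0$ is the unique minimizer.

It remains to compare $h$ with $\sigma_\star$. Let $\lambda=\ln r/(2b+1)$ and $\lambda'=\ln(1/q)$. Since $\ell\le\sqrt r$, we have $\lambda\le2\lambda'$. Since $\ell\le b$, we have $\lambda-\lambda'\le\ln b/(2b+1)\le1/4$. Therefore
$$e^\lambda-1=e^\lambda(1-e^{-\lambda})\le2e^{1/4}e^{\lambda'}(1-e^{-\lambda'})\le4\,\frac{1-q}q .$$
This says that $h\ge\sigma_\star/8$.

**Heterogeneity.** Take two noiseless honest clients with weights $2/3$ and $1/3$, and gradients $w-\frac\theta2e_0$ and $w+\theta e_0$. The function
$$\Phi(w)=\tfrac23\|w-\tfrac\theta2e_0\|+\tfrac13\|w+\theta e_0\|$$
has the unique minimizer $\frac\theta2e_0$.

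**The Byzantine term.** Let $\bar C_\alpha>0$ and $k\ge\max\{r,b^2/\bar C_\alpha\}$. Give all clients the data $X=s\sqrt r\,\xi$, and let the Byzantine clients always upload $-e_0$. The assumptions hold, and
$$\Phi(w)=C_\alpha\mathbb E\|w+Z\|-\bar C_\alpha\langle e_0,w\rangle$$
is coercive because $C_\alpha>\bar C_\alpha$.

Let $w$ be a minimizer and put $z=\langle w,e_0\rangle$. By symmetry and convexity, $ze_0$ is also a minimizer. With probability at least $1-\bar C_\alpha/2$, the $b$ samples use distinct axes, and then $\|Z\|=\sigma$. So the one-sided derivative of $\Phi$ at $ze_0$ in direction $e_0$ is at most
$$|z|/\sigma+\bar C_\alpha/2-\bar C_\alpha .$$
This derivative is nonnegative, which gives $\|w\|\ge|z|\ge\bar C_\alpha\sigma/2$. ∎

## Appendix E. Proof of Theorem 3.11

We use an elementary fact. If a convex function has a subgradient $g$ at $x$ with $\langle g,x\rangle>0$, then no point $cx$ with $c>1$ minimizes it.

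**Part 1.** The vector $\mathbb EN(x-Z)$ is a subgradient of $\mathbb E\|x-Z\|$. By Theorem 3.5 applied to $-Z$, its inner product with $x$ is positive whenever $\|x\|>104\sigma_\star$. This proves the upper bound. The first instance of Appendix D, with $X$ negated, proves the lower bound.

**Part 2.** Put $t=\ln(2/\delta)$, $a=\max\{96\kappa,400\zeta\sigma\}$ and $\omega_0=\mathbb E\phi_a(Z)$, where $\kappa=30\sigma_\star$. For all unit $u$ and all $z$, we claim that
$$\langle u,N(au-z)\rangle\ge\big(a/4-3|\langle u,z\rangle|\big)\,\phi_a(z).\tag{10}$$
Write $z_u=\langle u,z\rangle$.

- If $z_u\le a/2$, the left side is at least $a\phi_a(z)/4$, because $\|au-z\|\le2/\phi_a(z)$.
- If $a/2<z_u\le a$, the left side is nonnegative and the right side is negative.
- If $z_u>a$, the left side is at least $-2z_u/\|z\|=-2z_u\phi_a(z)$. For $\|z\|\ge2a$, this follows from $\|au-z\|\ge\|z\|/2$. For $\|z\|<2a$, it follows from $2z_u/\|z\|>1$.

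This proves (10). Using the uncorrupted points, define
$$T_1=\sum_ma\,\phi_a(Z_m),\qquad T_2=\sup_{\|u\|=1}\sum_m|\langle u,Z_m\rangle|\,\phi_a(Z_m).$$
All summands lie in $[0,1]$. By the Chernoff bound, with probability at least $1-e^{-t}$,
$$T_1\ge\mathbb ET_1-\sqrt{2t\,\mathbb ET_1}\ge\tfrac12Ma\omega_0-t.$$

Lemma B.2 gives $\mathbb E[|\langle u,Z\rangle|\phi_a(Z)]\le\kappa\omega_0$. With independent random signs $\epsilon_m$, symmetrization and the contraction principle yield
$$\mathbb ET_2\le M\kappa\omega_0+2\,\mathbb E\Big\|\sum_m\epsilon_m\phi_a(Z_m)Z_m\Big\|\le M\kappa\omega_0+2\sqrt M .$$
A supremum of sums of independent $[0,1]$-valued terms is self-bounding. It therefore satisfies
$$\Pr(T_2\ge\mathbb ET_2+x)\le\exp\Big(-\frac{x^2}{2\mathbb ET_2+2x/3}\Big)$$
(Boucheron et al., 2013, Theorem 6.12). Hence $T_2\le2\mathbb ET_2+2t$ with probability at least $1-e^{-t}$.

Suppose that both events hold, and let $\tilde Z_m$ be the corrupted points. Replacing one point changes the left side of (10) by at most two. So, for every unit $u$,
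$$\frac1M\sum_m\langle u,N(au-\tilde Z_m)\rangle\ge\frac{T_1/4-3T_2-2B}M\ge\Big(\frac a8-6\kappa\Big)\omega_0-12\zeta\ge\frac a{16(a+\sigma)}-12\zeta .$$
Since $a\ge400\zeta\sigma$ and $400\zeta\le1$, we have $a/(a+\sigma)\ge200\zeta$. The right side is thus positive. The elementary fact above gives $\|\hat w\|\le a$. ∎
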